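# Higher Order Problems in the Calculus of Variations for Vector Valued Arcs: Rigidity and the Du Bois-Reymond Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local minimizers $x_*\colon[a,b]\to\mathbb R^n$ of $\int_a^b\Lambda(t,x,\dots,x^{(N)})\,dt$, $N\ge2$, for a Borel, possibly extended valued Lagrangian. Along $x_*$ we assume an integrable Lipschitz condition in $(t,x,\dots,x^{(N-2)})$, together with mild semicontinuity and finiteness conditions on the rays through $x_*^{(N)}$. For $n=1$, Bernis, Bettiol and Mariconda obtained a Weierstrass type inequality, equivalent to a Du Bois-Reymond condition, unless $x_*$ is a polynomial. We prove this inequality in every dimension, with an absolutely continuous energy, unless $x_*$ is *rigid*, an explicit property of the arc alone. No arc is rigid if $n=1$ or $N=2$. Rigid minimizers are also covered if $\Lambda$ is locally bounded above along a portion of the minimizer. In all these cases a growth condition then yields $x_*^{(N)}\in L^\infty$. The exception is sharp: each rigid $C^N$ arc with nowhere vanishing $N$-th derivative solves a problem of our class for which the inequality fails. For all $n\ge2$, $N\ge3$ we also give superlinear problems of this class whose minimizer has an $N$-th derivative that is essentially unbounded on every interval.

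*Keywords:* Calculus of variations, higher order problems, Du Bois-Reymond condition, abnormality, rigidity, regularity of minimizers.

*2020 Mathematics Subject Classification:* 49N60, 49K15.

## 1. Introduction

Let $N\ge2$ and $n\ge1$ be integers and let $1\le m<\infty$. We are concerned with the problem

$$(\mathrm{CV})\quad\begin{cases}\text{Minimize } I(x):=\displaystyle\int_a^b\Lambda\big(t,x(t),\dots,x^{(N)}(t)\big)\,dt\\ \qquad\qquad\qquad+\Psi\big((x,\dots,x^{(N-1)})(a),(x,\dots,x^{(N-1)})(b)\big)\\ \text{over } x\in W^{N,m}([a,b],\mathbb R^n).\end{cases}$$

Both $\Lambda$ and $\Psi$ take values in $\mathbb R\cup\{+\infty\}$, and $\Lambda(t,x_0,\dots,x_N)$ is Borel measurable.

For first order problems, the Du Bois-Reymond condition and the Lipschitz regularity of minimizers are known in every dimension, with no continuity of the Lagrangian in the state or the velocity. See Dal Maso and Frankowska [10] for the autonomous case, and Bettiol and Mariconda [5, 6] for time dependent, extended valued Lagrangians.

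The regularity theory for $N\ge2$ began with Clarke and Vinter [9], under integrability conditions on the subgradients of $\Lambda$ in $x_0,\dots,x_{N-1}$. The optimal control results of [13, 15] apply to vector valued arcs, and they too restrict the derivative of $\Lambda$ in $x_{N-1}$. For real valued arcs, Gavriel, Lopes and Vinter [11] used a time reparameterization to exchange the condition on $x_{N-1}$ for one on $t$.

The closest work to ours is that of Bernis, Bettiol and Mariconda [4], who allow Borel and extended valued Lagrangians, again for $n=1$. They show that a minimizer either is a polynomial of degree at most $N-1$ or satisfies a Weierstrass type inequality (W) with an adjoint inclusion. Under a growth condition they deduce that $x_*^{(N)}$ is essentially bounded. Their proof applies the maximum principle to the problem of optimal reparameterization. It relies on $n=1$ in the abnormal case, where a nonzero polynomial $Q$ satisfies $Q\,x_*^{(N)}=0$. In $\mathbb R^n$ the relation $Q\cdot x_*^{(N)}=0$ gives no bound on $x_*^{(N)}$.

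We show that what happens in the abnormal case is governed by the functions $\dot Q\cdot x_*^{(N)}$. We call the arc *degenerate* if one of them is nonzero, and *rigid* if one of them is nonzero and of constant sign. Under a hypothesis $(\mathrm H_{x_*})$, implied by each of the two sets of hypotheses of [4], we prove the following.

(a) A minimizer that is not rigid satisfies (W). If it is not degenerate, the adjoint inclusion holds as well, in terms of Clarke's gradient. This covers all second order problems in $\mathbb R^n$, and for $n=1$ it removes the polynomial alternative.

(b) Among $C^N$ arcs with nowhere vanishing $N$-th derivative, both conditions in (a) are necessary for the respective conclusions to hold for all Lagrangians.

(c) Every minimizer satisfies (W) if $\Lambda$ is locally bounded above along it for a set of times of positive measure. Upper semicontinuity at those points also gives the adjoint inclusion, while boundedness alone does not.

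(d) In cases (a) and (c), the growth condition of [4] implies $x_*^{(N)}\in L^\infty$. On the other hand, for every $n\ge2$ and $N\ge3$ the literal vector analogues of [4, Theorems 3.1, 3.2 and 3.6] are false.

The reparameterization we use is that of [11, 4]. Since the maximum principle may give no information on the cost here, we work directly with needle variations and Brouwer's theorem, the classical tools behind that principle [12]. Solving degenerate constraints near a regular zero of their leading terms is an idea from the theory of abnormal problems of Avakov and Arutyunov (see [2, 3]). The link between the sign of the second variation and rigidity is familiar from sub-Riemannian geometry [1], from which we borrow the word.

**Notation.** We write $\Lambda(z,\eta,\xi)$, where $z=(t,x_0,\dots,x_{N-2})$, $\eta=x_{N-1}$ and $\xi=x_N$. For the reference arc $x_*$ we set

$$z_*(t):=(t,x_*(t),\dots,x_*^{(N-2)}(t)),\quad w:=x_*^{(N-1)},\quad v:=x_*^{(N)},\quad \Lambda_*:=\Lambda(z_*,w,v).$$

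The set $U(t,r)$ consists of the $z\in\,]a,b[\,\times(\mathbb R^n)^{N-1}$ with $|z-z_*(t)|<r$. The symbols $\partial^P$ and $\partial^C$ denote the proximal subdifferential and Clarke's generalized gradient. The space of $\mathbb R^n$-valued polynomials of degree at most $N-2$ is denoted by $\mathcal P$.

The arc $x_*$ is a *$W^{N,m}$ local minimizer* if $\Lambda_*\in L^1$, $I(x_*)$ is finite, and $I(y)\ge I(x_*)$ for all $y$ near $x_*$ in $W^{N,m}$ whose integrand has an integrable positive part.

We use the projection and selection theorems [7, Chapter III]: a Lebesgue$\,\otimes\,$Borel measurable subset of $[a,b]\times\mathbb R^d$ has a Lebesgue measurable projection on $[a,b]$, and admits a measurable selection over that projection.

## 2. Hypotheses

**Hypothesis $(\mathrm H_{x_*})$.**

(i) There are $\varepsilon_*>0$ and $k_*\in L^1$ such that, for a.e. $t$, the function $\Lambda(\cdot,w(t),v(t))$ is finite and $k_*(t)$-Lipschitz on $U(t,\varepsilon_*)$.

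(ii) For a.e. $t$ and all $\sigma>0$, the function $\Lambda(\cdot,w(t),\sigma v(t))$ is upper semicontinuous at $z_*(t)$.

(iii) Every open subinterval of $[a,b]$ contains a set of positive measure of times $t$ such that $\Lambda(z_*(t),w(t),\sigma v(t))$ is finite for some $\sigma\in\,]0,1[$ and for some $\sigma>1$.

**Remark 2.1.** Hypothesis $(\mathrm S_{x_*})$ of [4] asks that $\Lambda$ be real valued, that (i) hold, and that the functions in (ii) be Lipschitz near $z_*(t)$. It therefore implies $(\mathrm H_{x_*})$.

So does hypothesis $(\mathrm S^\infty_{x_*})$ of [4]. It contains the finiteness in (iii) for a.e. $t$. It also provides $\varepsilon,c_0,c_1>0$ and an integrable $d\ge1$ such that, for a.e. $t$ and all $\xi$, the function $f:=\Lambda(\cdot,w(t),\xi)$ is lower semicontinuous and

$$|\zeta|\le c_0f(z)+D\quad\text{for } z\in U(t,\varepsilon),\ \zeta\in\partial^Pf(z),\qquad D:=c_1|\xi|+d(t).$$

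If $f(z_*(t))=+\infty$, upper semicontinuity at $z_*(t)$ is trivial. Otherwise put $K:=|f(z_*(t))|+D/c_0$ and $\tilde f:=\min\{f,f(z_*(t))+K\}$. A nonzero proximal subgradient of $\tilde f$ is a proximal subgradient of $f$ at a point where $f=\tilde f$, so its norm is at most $2c_0K$. A lower semicontinuous function with this bound on an open convex set is $2c_0K$-Lipschitz there [8, Theorem 1.7.3]. Hence $f=\tilde f$ on $U(t,\min\{\varepsilon,1/(2c_0)\})$. This gives (ii). It also gives (i), because $K$ is integrable in $t$ when $\xi=v(t)$.

The next two conditions will serve as alternatives to assumptions on the arc.

**Hypothesis $(\mathrm U_{x_*})$.** For all $t$ in a set of positive measure, $\Lambda$ is bounded above in a neighborhood of $(z_*(t),w(t),v(t))$.

**Hypothesis $(\mathrm U^+_{x_*})$.** For all $t$ in a set of positive measure, $\Lambda$ is bounded above in a neighborhood of $(z_*(t),w(t),v(t))$, and $\Lambda(\cdot,\cdot,v(t))$ is upper semicontinuous at $(z_*(t),w(t))$.

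**Degenerate and rigid arcs.** Consider the finite dimensional spaces

$$\mathcal A:=\{Q\in\mathcal P: Q\cdot v=0\text{ a.e.}\},\qquad \mathcal F:=\{\dot Q\cdot v:Q\in\mathcal A\}\subset L^1.$$

We say that $x_*$ is *degenerate* if $\mathcal F\ne\{0\}$, and *rigid* if $\mathcal F$ contains a nonzero, nonnegative function.

**Remark 2.2.** No arc is degenerate if $N=2$, since then $\dot Q=0$. No arc is degenerate if $n=1$, since then $\mathcal A\neq\{0\}$ forces $v=0$ a.e.

For $N=3$, $n=2$ and $v(t)=\varphi(t)(1,t)$ with $\varphi\ne0$ in $L^1$, the space $\mathcal A$ is spanned by $(t,-1)$ and $\mathcal F$ by $\varphi$. Such an arc is degenerate, and it is rigid exactly when $\varphi$ does not change sign.

**The growth assumption $(\mathrm G_{x_*})$.** We take this condition from [4, 6]. Let $L(t,\xi,r):=\Lambda(z_*(t),w(t),r\xi)$ for $r>0$. When $L(t,\xi,1)$ is finite, let $\partial_rL(t,\xi,1)$ be the set of $q\in\mathbb R$ such that $L(t,\xi,r)\ge L(t,\xi,1)+q(r-1)$ for all $r>0$; otherwise this set is empty. The assumption is that for every $M$ there is $R$ such that, for a.e. $t$,

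$$|\xi|\ge R,\quad q\in\partial_rL(t,\xi,1)\quad\Longrightarrow\quad|L(t,\xi,1)-q|\ge M.$$

**Remark 2.3.** As noted in [4, 6], $(\mathrm G_{x_*})$ holds if, uniformly in $t$, $L(t,\cdot,1)$ is superlinear and is bounded above on some sphere $|\xi|=\varrho>0$. To see this, take $r=\varrho/|\xi|$ in the inequality $(1-r)(L(t,\xi,1)-q)\le L(t,\xi,r)-rL(t,\xi,1)$.

## 3. Main results

### 3.1. Necessary conditions

**Theorem 3.1.** *Let $x_*$ be a $W^{N,m}$ local minimizer for* (CV), *and assume* $(\mathrm H_{x_*})$.

(a) *If $x_*$ is not rigid, or if* $(\mathrm U_{x_*})$ *holds, there is $E\in W^{1,1}([a,b],\mathbb R)$ such that, for a.e. $t$ and all $u>0$,*

$$u\,\Lambda\Big(z_*(t),w(t),\frac{v(t)}u\Big)-\Lambda_*(t)\ge(u-1)E(t).\tag{W}$$

(b) *If $x_*$ is not degenerate, or if* $(\mathrm U^+_{x_*})$ *holds, then* (W) *is valid with*

$$\begin{gathered}E=p_0+p_1\cdot\dot x_*+\dots+p_{N-1}\cdot x_*^{(N-1)},\\ (\dot p_0,\dot p_1,\dot p_2+p_1,\dots,\dot p_{N-1}+p_{N-2})\in\partial^C_z\Lambda(z_*,w,v)\quad\text{a.e.},\end{gathered}\tag{A}$$

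*for some absolutely continuous $p_0\colon[a,b]\to\mathbb R$ and $p_1,\dots,p_{N-1}\colon[a,b]\to\mathbb R^n$.*

*In particular, if $n=1$ or $N=2$, then* (W) *and* (A) *follow from* $(\mathrm H_{x_*})$ *alone.*

For $n=1$, conditions (W) and (A) form alternative (ii) of [4, Theorem 3.1]. In the extended valued case, [4, Theorem 3.2] states a different adjoint inclusion, involving a joint limiting subdifferential in $(z,u)$. We obtain (A) in that case too, and make no claim about the other inclusion.

Setting $r=1/u$ turns (W) into a condition of Erdmann-Du Bois-Reymond type.

**Corollary 3.2.** *Under the assumptions of Theorem* 3.1(a), *$\Lambda_*(t)-E(t)\in\partial_rL(t,v(t),1)$ for a.e. $t$. If $\Lambda$ is differentiable in $\xi$, the energy $\Lambda_*-v\cdot\nabla_\xi\Lambda(z_*,w,v)$ therefore agrees a.e. with an absolutely continuous function.*

### 3.2. Regularity results

**Theorem 3.3.** *Let $x_*$ be a $W^{N,m}$ local minimizer for* (CV), *and assume* $(\mathrm H_{x_*})$ *and* $(\mathrm G_{x_*})$. *If $x_*$ is not rigid (for instance if $n=1$ or $N=2$), or if* $(\mathrm U_{x_*})$ *holds, then $x_*^{(N)}\in L^\infty([a,b],\mathbb R^n)$.*

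### 3.3. Sharpness

In the next two statements $\Psi$ is the indicator function of the end-point data of $x_*$, so the end-points are fixed. The first is a converse of Theorem 3.1.

**Theorem 3.4.** *Let $x_*\in C^N([a,b],\mathbb R^n)$, with $x_*^{(N)}$ nowhere zero.*

(a) *If $x_*$ is rigid, it is a global minimizer for a Borel Lagrangian that satisfies* $(\mathrm H_{x_*})$ *and for which* (W) *fails for every continuous $E$.*

(b) *If $x_*$ is degenerate, it is a global minimizer for a Borel Lagrangian that satisfies* $(\mathrm H_{x_*})$ *and for which no $E$ satisfies both* (W) *and* (A).

**Proposition 3.5.** *Let $[a,b]=[0,1]$ and $m=1$. Consider Lagrangians $\Lambda=|\xi|^2+\Theta(\eta)$ with $\Theta\ge0$ lower semicontinuous.*

(a) *For all $n\ge2$ and $N\ge3$ there is such a problem with a unique minimizer $x_*$, for which $x_*^{(N)}$ is essentially unbounded on every interval and* (W) *fails for every continuous $E$. One can take $\Theta$ to be the indicator function of a compact convex set, or to be real valued.*

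(b) *For $n=2$ and $N=3$ there is such a problem, with $\Theta$ locally bounded, having a local minimizer for which no $E$ satisfies both* (W) *and* (A).

These Lagrangians do not depend on $z$. Those in (a) satisfy $(\mathrm G_{x_*})$ and the vector versions of $(\mathrm S^\infty_{x_*})$ and $(\mathrm S_{x_*})$, respectively. Part (b) shows that $(\mathrm U_{x_*})$ cannot replace $(\mathrm U^+_{x_*})$ in Theorem 3.1(b).

## 4. Proof of Theorem 3.1

Integrals without limits are taken over $[a,b]$. We write $C_0$ for the space of continuous functions $h\colon[a,b]\to\mathbb R$ with $h(a)=0$.

### 4.1. An auxiliary control system

A *control* is a measurable $u\colon[a,b]\to\,]0,\infty[$ with $u$ and $1/u$ bounded. Set $h_u(s):=\int_a^s(u-1)$ and $\tau(s):=s+h_u(s)$. For $\phi\in W^{1,m}([a,b],\mathbb R^n)$ vanishing at $a$ and $b$, and for $Q\in\mathcal P$, put

$$\Phi_Q(u,\phi):=\sum_{k=1}^{N-1}\frac1{k!}\int (Q^{(k-1)}\cdot v)\,h_u^k-\int u\,Q(\tau)\cdot\phi.\tag{1}$$

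If $h_u(b)=0$, then $\tau$ is a bi-Lipschitz map of $[a,b]$ onto itself. In that case we define an arc $y\in W^{N,m}$ by

$$y^{(N-1)}\circ\tau=w+\phi,\qquad y^{(j)}(a)=x_*^{(j)}(a)\quad(0\le j\le N-2).$$

By Taylor's formula, $y$ has the same end-point data as $x_*$ if and only if $\int P\cdot(y^{(N)}-v)=0$ for all vector polynomials $P$ of degree at most $N-1$. Now $\int P\cdot y^{(N)}=\int P(\tau)\cdot(v+\dot\phi)$. Expanding $P(s+h_u(s))$ and integrating the term in $\dot\phi$ by parts, we find $\int P\cdot(y^{(N)}-v)=\Phi_{\dot P}(u,\phi)$.

Accordingly, we call $(u,\phi)$ *feasible* if $h_u(b)=0$ and $\Phi_Q(u,\phi)=0$ for all $Q\in\mathcal P$. For a feasible pair, with $z:=(\tau,y\circ\tau,\dots,y^{(N-2)}\circ\tau)$,

$$I(y)-I(x_*)=\int\Big[u\,\Lambda\Big(z,w+\phi,\frac{v+\dot\phi}u\Big)-\Lambda_*\Big],\tag{2}$$

whenever either side is defined.

Let $\Pi_j$ be the Taylor polynomial of $x_*^{(j)}$ at $a$ of degree $N-1-j$. For $0\le j\le N-2$,

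$$y^{(j)}(\tau(s))=\Pi_j(\tau(s))+\int_a^s\frac{(\tau(s)-\tau(t))^{N-1-j}}{(N-1-j)!}\,(v+\dot\phi)(t)\,dt.$$

We integrate the term in $\dot\phi$ by parts, and expand the remaining terms, which are polynomial in $h_u$. For controls with a common bound this gives, in the uniform norm,

$$z=z_*+\mathcal Zh_u+O\big(\|h_u\|_\infty^2+\|\phi\|_{L^1}\big),\tag{3}$$

where $\mathcal Zh:=(h,\mathcal Z_0h,\dots,\mathcal Z_{N-2}h)$ and

$$\mathcal Z_jh(s):=x_*^{(j+1)}(s)h(s)-\int_a^s\frac{(s-t)^{N-2-j}}{(N-2-j)!}\,v(t)h(t)\,dt.$$

Let $\Lambda^\circ(t;\cdot)$ be Clarke's directional derivative of $\Lambda(\cdot,w(t),v(t))$ at $z_*(t)$, and put

$$S(h):=\int\Lambda^\circ(t;\mathcal Zh(t))\,dt.$$

By $(\mathrm H_{x_*})$(i), $S$ is a finite sublinear functional on $C_0$.

### 4.2. Needle variations

Let $\Delta(t,u)$ be the left side of (W), and set

$$\Delta_r(t,u):=\sup_{z\in U(t,r)}u\,\Lambda\big(z,w(t),v(t)/u\big)-\Lambda_*(t).$$

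By $(\mathrm H_{x_*})$(ii), for a.e. $t$ and all $u$ we have $\Delta_r(t,u)\downarrow\Delta(t,u)$ as $r\downarrow0$. For measurable $\alpha$, the function $\Delta_r(\cdot,\alpha(\cdot))$ is measurable by the projection theorem.

Call a control $\alpha$ *tame* if $\Delta(\cdot,\alpha)$ and $\Delta_r(\cdot,\alpha)$ are integrable for some $r>0$. In that case $\Delta_r(\cdot,\alpha)\to\Delta(\cdot,\alpha)$ in $L^1$ as $r\downarrow 0$.

Tame controls are obtained by truncation. Let $\alpha\colon A\to\,]0,\infty[$ be measurable, with $\Delta(t,\alpha(t))$ finite on $A$. The sets

$$A_j:=\{t\in A: 1/j\le\alpha(t)\le j,\ |\Delta(t,\alpha(t))|\le j,\ \Delta_{1/j}(t,\alpha(t))\le j\}\tag{4}$$

increase to $A$, up to a null set. The control equal to $\alpha$ on $A_j$ and to $1$ elsewhere is tame, because $0\le\Delta_r(t,1)\le rk_*(t)$ for $r\le\varepsilon_*$.

Let $\mathcal C\subset C_0\times\mathbb R$ be the convex cone of the pairs $(h,c)$ of the form

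$$h(t)=\sum_{i=1}^l\int_a^t\theta_i(\alpha_i-1),\qquad c=\sum_{i=1}^l\int\theta_i\,\Delta(\cdot,\alpha_i),\tag{5}$$

with $l$ finite, $\alpha_i$ tame and $0\le\theta_i\in L^\infty$. Let $\mathcal H$ be the linear space of those $g\in C_0$ for which both $g$ and $-g$ are first components of elements of $\mathcal C$.

**Lemma 4.1.** *$\mathcal H$ is dense in $C_0$.*

*Proof.* Let $A$ be the set of all times with the property in $(\mathrm H_{x_*})$(iii). It is measurable, and there are measurable $\alpha_-<1<\alpha_+$ on $A$ with $\Delta(\cdot,\alpha_\pm)$ finite. Intersect the two sets (4) given by $\alpha_\pm$ with the set where $|\alpha_\pm-1|\ge1/j$, and call the result $A_j'$.

If $\varphi\in L^\infty$ vanishes off $A'_j$, the weights $\varphi^\pm/|\alpha_\pm-1|$ in (5) produce $h(t)=\int_a^t\varphi$. The same applies to $-\varphi$, so $h\in\mathcal H$.

Suppose that a finite signed measure $\mu$ on $]a,b]$ annihilates $\mathcal H$. By Fubini's theorem, $\mu([t,b])=0$ for a.e. $t\in A$, hence on a dense set. By left continuity this holds for all $t\in\,]a,b]$, so $\mu=0$. ∎

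Given $g_1,\dots,g_d\in\mathcal H$, fix numbers $c_i^\pm$ with $(\pm g_i,c_i^\pm)\in\mathcal C$. For $(h,c)\in\mathcal C$ and $\omega\in\mathbb R^d$ set

$$h^\omega:=h+\sum_i\omega_ig_i,\qquad c^\omega:=c+\sum_i(\omega_i^+c_i^++\omega_i^-c_i^-),$$

where $\omega_i^\pm$ are the positive and negative parts of $\omega_i$. Then $(h^\omega,c^\omega)\in\mathcal C$, and

$$c^\omega+S(h^\omega)\le c+S(h)+C_g|\omega|,\tag{6}$$

with $C_g\ge0$ independent of $(h,c)$ and $\omega$.

**Lemma 4.2.** *Fix $(h,c)\in\mathcal C$, $g_1,\dots,g_d\in\mathcal H$ and $\beta>0$. For small $\epsilon>0$, let $J_\epsilon\subset[a,b]$ be a finite, possibly empty, union of intervals with $|J_\epsilon|=O(\epsilon)$. Then there are controls $u_{\epsilon,\omega}$, $|\omega|\le\beta$, equal to $1$ a.e. on $J_\epsilon$, with the following properties.*

(a) *The map $\omega\mapsto u_{\epsilon,\omega}$ is continuous into $L^1$, and $\|h_{u_{\epsilon,\omega}}-\epsilon h^\omega\|_\infty=o(\epsilon)$ uniformly in $\omega$.*

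(b) *Suppose that for all small $\epsilon$ there is a feasible pair $(u_{\epsilon,\omega_\epsilon},\phi_\epsilon)$, where $\phi_\epsilon=0$ off $J_\epsilon$, $\|\phi_\epsilon\|_\infty=O(\epsilon)$ and $\|\dot\phi_\epsilon\|_{L^m}\to0$. Suppose also that, for some constant $K$,*

$$\int_{J_\epsilon}\big[\Lambda(z_\epsilon,w+\phi_\epsilon,v+\dot\phi_\epsilon)-\Lambda_*\big]\le K\epsilon+o(\epsilon)\tag{7}$$

*whenever the continuous functions $z_\epsilon$ tend uniformly to $z_*$. Then $c+S(h)+C_g\beta+K\ge0$.*

*Proof.* The pairs $(h^\omega,c^\omega)$ have representations (5) with fixed $\alpha_1,\dots,\alpha_l$ and with weights $\theta_i^\omega$ depending continuously on $\omega$ in $L^\infty$.

Partition $[a,b]$ into finitely many intervals, called cells, so that $J_\epsilon$ is a union of cells. In each cell $B$ outside $J_\epsilon$, place consecutive intervals of lengths $\epsilon\int_B\theta^\omega_i$, $i=1,\dots,l$, starting from the left end. They fit in $B$ when $\epsilon$ is small. Let $D_i$ be the union of the $i$-th intervals. Put $u_{\epsilon,\omega}=\alpha_i$ on $D_i$, and $u_{\epsilon,\omega}=1$ off $D:=\bigcup_i D_i$. These controls and their reciprocals have a common bound, they depend continuously on $\omega$ in $L^1$, and $|D|=O(\epsilon)$.

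The function $\chi_i:=1_{D_i}-\epsilon\theta_i^\omega1_{[a,b]\setminus J_\epsilon}$ satisfies $|\chi_i|\le1$ and has mean zero on every cell. Hence, for each $f\in L^1$, the quantity $\sup_t|\int_a^t\chi_if|$ tends to zero with the mesh, uniformly in $\omega$. (Approximate $f$ in $L^1$ by continuous functions.) For each $\epsilon$, choose the partition, independently of $\omega$, so that this quantity is at most $\epsilon^2$ for $f=\alpha_i-1$ and for $f=\Delta_{\sqrt\epsilon}(\cdot,\alpha_i)$. This gives (a) and, uniformly in $\omega$,

$$\sum_i\int_{D_i}\Delta_{\sqrt\epsilon}(\cdot,\alpha_i)=\epsilon c^\omega+o(\epsilon).\tag{8}$$

To prove (b), take a sequence $\epsilon\downarrow0$ along which $\omega_\epsilon\to\omega$. Let $u,\tau,y_\epsilon,z_\epsilon$ be associated with the feasible pairs as in Section 4.1. The operators $f\mapsto(f/u)\circ\tau^{-1}$ are uniformly bounded on $L^m$. They converge strongly to the identity on continuous functions, hence on all of $L^m$. Thus $y_\epsilon^{(N)}\to v$ in $L^m$, and $y_\epsilon\to x_*$ in $W^{N,m}$. By (3),

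$$z_\epsilon=z_*+\epsilon\mathcal Zh^\omega+o(\epsilon)\quad\text{uniformly.}$$

In particular $z_\epsilon(t)\in U(t,\sqrt\epsilon)$ for $a<t<b$ and small $\epsilon$.

Split the integral (2) into three parts. The part over $J_\epsilon$ is bounded above by (7), and the part over $D$ by (8). The remaining part is at most

$$\int\big[\Lambda(z_\epsilon,w,v)-\Lambda_*\big]+O(\epsilon)\int_{J_\epsilon\cup D}k_*\ \le\ \epsilon S(h^\omega)+o(\epsilon),$$

by $(\mathrm H_{x_*})$(i) and Fatou's lemma. Local minimality gives $0\le K+c^\omega+S(h^\omega)$, and (6) concludes the proof. ∎

To produce feasible pairs we use the following consequence of Brouwer's theorem.

**(Z)** Let $\mathcal B$ be a compact convex subset of a finite dimensional space. Let $\Gamma$ be continuous, with $\omega-\Gamma(\omega)\in\operatorname{int}\mathcal B$ for all $\omega\in\mathcal B$. Then every continuous map that is sufficiently close to $\Gamma$, uniformly on $\mathcal B$, has a zero in $\mathcal B$.

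### 4.3. The leading terms of the constraints

Put $V_0:=\mathcal P$ and, for $1\le k\le N-1$,

$$V_k:=\{Q\in\mathcal P:Q^{(j)}\cdot v=0\text{ a.e. for }0\le j<k\},$$

so that $V_1=\mathcal A$. Choose a basis $(Q_{k,i})_i$ of a complement of $V_k$ in $V_{k-1}$. For each $k$, the functions $f_{k,i}:=Q_{k,i}^{(k-1)}\cdot v$ are linearly independent in $L^1$. Let $F_k$ be their span. If $k\ge2$ and $Q\in V_{k-1}$, then $Q^{(k-2)}\in\mathcal A$. Therefore

$$F_k\subset\mathcal F\qquad\text{for all }k\ge2.\tag{9}$$

This is why a condition on $\mathcal F$ controls the constraints of every order. Define

$$G(h):=\Big(h(b),\Big(\frac1{k!}\int f_{k,i}h^k\Big)_{k,i}\Big),\qquad G_1(h):=\Big(h(b),\Big(\int f_{1,i}h\Big)_i\Big),$$

$$\|h\|_*:=|h(b)|+\Big(\int|h|^N|v|\Big)^{1/N}.$$

The main step of the proof is the following estimate.

**Proposition 4.3.** *Under the assumptions of Theorem* 3.1(a), *respectively* 3.1(b), *there is $C>0$ such that, for all $(h,c)\in\mathcal C$,*

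$$c+S(h)+C\|h\|_*\ge0,\tag{10a}$$

*respectively*

$$c+S(h)+C|G_1(h)|\ge0.\tag{10b}$$

Its proof occupies the rest of this subsection and the next. The components of $G_1$ are linearly independent functionals on $C_0$. By Lemma 4.1 there are $g_i\in\mathcal H$ whose images $G_1(g_i)$ form the standard basis; we call them a *dual family*.

It suffices to prove (10a) and (10b) when $G_1(h)=0$. Indeed, the general case follows by applying this special case to $(h^\omega,c^\omega)$, with a dual family and $\omega=-G_1(h)$. One then uses (6) and the fact that $|G_1(h)|$ is bounded by a multiple of $\|h\|_*$.

Now let $d$ be the number of components of $G$, and let $g_1,\dots,g_d\in\mathcal H$ be arbitrary. Apply Lemma 4.2 with $J_\epsilon=\emptyset$. For $u=u_{\epsilon,\omega}$ put

$$\Gamma_\epsilon(\omega):=\Big(\epsilon^{-1}h_u(b),\ \big(\epsilon^{-k}\Phi_{Q_{k,i}}(u,0)\big)_{k,i}\Big).$$

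Since $\Phi_Q(u,0)=0$ for all $Q\in V_{N-1}$, a zero of $\Gamma_\epsilon$ gives a feasible pair $(u,0)$. For $Q=Q_{k,i}$, the terms of degree less than $k$ in (1) vanish. Hence $\Gamma_\epsilon(\omega)\to G(h^\omega)$ uniformly. From (Z) and Lemma 4.2(b), with $K=0$, we obtain

$$|G(h^\omega)-\omega|<\beta\ \text{ for all }|\omega|\le\beta\quad\Longrightarrow\quad c+S(h)+C_g\beta\ge0.\tag{11}$$

*Proof of* (10b) *when $x_*$ is not degenerate.* By (9), $G=G_1$. For a dual family and $G_1(h)=0$ we have $G(h^\omega)=\omega$. Let $\beta\downarrow0$ in (11). ∎

For degenerate arcs we need a regular zero of $G$.

**Lemma 4.4.** *If $x_*$ is not rigid, there are $\bar g,g_1,\dots,g_d\in\mathcal H$ and $\beta>0$ such that*

$$\Big|G\Big(\bar g+\sum_i\omega_ig_i\Big)-\omega\Big|\le\frac\beta2\qquad\text{for }|\omega|\le\beta.$$

*Proof.* Identify $h\in C_0$ with $(h(b),h)$ in the Banach space $X:=\mathbb R\times L^N(|v|\,dt)$. Then $\mathcal H$ is dense in $X$, by Lemma 4.1. Each $|f_{k,i}|$ is bounded by a multiple of $|v|$, so $G$ extends to a continuous polynomial map on $X$.

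It is enough to find $\bar g\in X$ with $G(\bar g)=0$ and $DG(\bar g)$ onto. Indeed, choose $g_i\in X$ that $DG(\bar g)$ maps to the standard basis. For small $\beta$ the required inequality holds with $\beta/4$ on the right. We may then approximate $\bar g$ and the $g_i$ by elements of $\mathcal H$.

*Step 1. There is a measurable $\mu$ with $0<\mu\le1$ a.e. and $\int\mu f=0$ for all $f\in\mathcal F$.* The functionals $f\mapsto\int\mu f$, with $\mu\in L^\infty$ and $\mu>0$ a.e., form a convex subset of the finite dimensional space $\mathcal F^*$. If this set did not contain $0$, separation would give a nonzero $f\in\mathcal F$ with $\int\mu f\ge0$ for all such $\mu$. Then $f\ge0$ a.e., and $x_*$ would be rigid. The bound $\mu\le1$ is obtained by scaling.

*Step 2. Construction of a zero.* Let $F:=F_1+\dots+F_{N-1}$. Let $\widehat F\subset L^1$ be the finite dimensional space spanned by $F$ and the products $f\tilde f/(1+|v|)$ with $f,\tilde f\in F$. By Lyapunov's convexity theorem there are disjoint measurable sets $B_1,\dots,B_N$ such that

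$$\int_{B_l}f=\frac1N\int\mu f\qquad(f\in\widehat F,\ 1\le l\le N).\tag{12}$$

Choose distinct real numbers $\lambda_1,\dots,\lambda_N$ with sum zero. Let $\bar g:=\sum_l\lambda_l1_{B_l}$, with first coordinate $0$ in $X$. For $f\in F_k$,

$$\int f\bar g^k=\frac1N\Big(\sum_l\lambda_l^k\Big)\int\mu f.$$

This vanishes for $k=1$ by the choice of the $\lambda_l$, and for $k\ge2$ by (9) and Step 1. Thus $G(\bar g)=0$.

*Step 3. Surjectivity.* If $DG(\bar g)$ is not onto, there are $f_k\in F_k$, not all zero, with $\sum_kf_k\bar g^{k-1}=0$ a.e. Then $\psi_l:=\sum_k\lambda_l^{k-1}f_k$ vanishes a.e. on $B_l$. Applying (12) to $\psi_l^2/(1+|v|)$ shows that $\psi_l=0$ a.e. on $[a,b]$. So, for a.e. $t$, the polynomial $\sum_kf_k(t)\lambda^{k-1}$, of degree at most $N-2$, has $N$ distinct roots. Hence all the $f_k$ vanish, a contradiction. ∎

*Proof of* (10a) *when $x_*$ is not rigid.* Take $\bar g,g_i,\beta$ from Lemma 4.4, and $\bar c$ with $(\bar g,\bar c)\in\mathcal C$. The map $G$ is Lipschitz on bounded subsets of $X$. So there is $\delta>0$ such that (11) applies to $(h+\bar g,c+\bar c)$ whenever $(h,c)\in\mathcal C$ and $\|h\|_*\le\delta$. For these pairs,

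$$c+S(h)\ge-\bar c-S(\bar g)-C_g\beta.$$

The right side is a fixed constant. Since $\mathcal C$ is a cone and $S$ is positively homogeneous, (10a) follows by scaling. ∎

### 4.4. The cases $(\mathrm U_{x_*})$ and $(\mathrm U^+_{x_*})$

A time change of size $\epsilon$ violates the constraints indexed by $\mathcal A$ only by $O(\epsilon^2)$. We repair this error by modifying $w$ on intervals of length $O(\epsilon)$.

In the set given by the hypothesis, choose distinct $t_1,\dots,t_{N-1}\in\,]a,b[$ that are Lebesgue points of $v$ and $\Lambda_*$. Choose $r,M>0$ such that $\Lambda(z,\eta,\xi)\le\Lambda_*(t_j)+M$ whenever $z,\eta,\xi$ are within $2r$ of $z_*(t_j),w(t_j),v(t_j)$, respectively.

Fix $\delta>0$ and $T\ge2\delta$. If only $(\mathrm U_{x_*})$ is assumed, take $T=2\delta$. Let $J_\epsilon:=\bigcup_j[t_j,t_j+\epsilon T]$. For $e=(e_j)\in(\mathbb R^n)^{N-1}$ with $|e_j|\le r$, define $\phi=\phi_{\epsilon,e}$ by $\phi=0$ off $J_\epsilon$ and

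$$v+\dot\phi=\begin{cases}v(t_j)+e_j&\text{on }[t_j,t_j+\epsilon\delta],\\ v(t_j)&\text{on }]t_j+\epsilon\delta,t_j+\epsilon(T-\delta)],\\ v(t_j)-e_j+o_j&\text{on }]t_j+\epsilon(T-\delta),t_j+\epsilon T].\end{cases}$$

Here $o_j:=(\epsilon\delta)^{-1}\int_{t_j}^{t_j+\epsilon T}(v-v(t_j))$. This choice makes $\phi$ vanish at both ends of each interval, and $o_j\to0$ as $\epsilon\downarrow0$.

On the $j$-th interval, $\phi$ differs by $o(\epsilon)$, uniformly, from $e_j$ times a trapezoidal function of height $\epsilon\delta$ and area $\epsilon^2\gamma$, where $\gamma:=\delta(T-\delta)$. Thus $\|\phi\|_\infty=O(\epsilon)$. Also $\|\dot\phi\|_{L^m}\to0$, because $v+\dot\phi$ is uniformly bounded on $J_\epsilon$ and $v\in L^m$. For the controls $u=u_{\epsilon,\omega}$ of Lemma 4.2 we get, uniformly in $\omega$ and $e$,

$$\int u\,Q(\tau)\cdot\phi=\epsilon^2\gamma\sum_jQ(t_j)\cdot e_j+o(\epsilon^2).\tag{13}$$

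Next we check (7). On the two outer pieces of the $j$-th interval, the Lagrangian in (7) is at most $\Lambda_*(t_j)+M$ for small $\epsilon$. The middle piece is nonempty only under $(\mathrm U^+_{x_*})$, and there the Lagrangian is at most $\Lambda_*(t_j)+o(1)$. Since the $t_j$ are Lebesgue points of $\Lambda_*$, condition (7) holds, uniformly in $e$, with $K=2(N-1)M\delta$.

An element of $\mathcal P$ that vanishes at all the $t_j$ is zero. Hence there is a linear map $R\colon\mathcal A^*\to(\mathbb R^n)^{N-1}$ with

$$\sum_jQ(t_j)\cdot(R\pi)_j=\pi(Q)\qquad(Q\in\mathcal A,\ \pi\in\mathcal A^*).$$

Fix a norm on $\mathcal A^*$, and $\pi_0>0$ such that $|(R\pi)_j|\le r$ whenever $|\pi|\le\pi_0$. Define $q(h)\in\mathcal A^*$ by $q(h)(Q):=\frac12\int(\dot Q\cdot v)h^2$. By Hölder's inequality, $|q(h)|\le C_1\|h\|_*^2$. The constants $M,\pi_0,C_1$ do not depend on $h$, $\delta$ or $T$.

Take a dual family $(g_i)$. Let $(h,c)\in\mathcal C$ satisfy $G_1(h)=0$, and suppose that

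$$\delta(T-\delta)\,\pi_0>C_1\|h\|_*^2.\tag{14}$$

For all small $\beta$ we then have $|q(h^\omega)|<\gamma\pi_0$ when $|\omega|\le\beta$. On the set $\mathcal B:=\{|\omega|\le\beta\}\times\{|\pi|\le\pi_0\}$ consider the continuous map

$$(\omega,\pi)\mapsto\Big(\epsilon^{-1}h_u(b),\ \big(\epsilon^{-1}\Phi_{Q_{1,i}}(u,\phi)\big)_i,\ \big(\mathcal A\ni Q\mapsto-\gamma^{-1}\epsilon^{-2}\Phi_Q(u,\phi)\big)\Big),$$

where $u=u_{\epsilon,\omega}$ and $\phi=\phi_{\epsilon,R\pi}$. Its zeros give feasible pairs, because the $Q_{1,i}$ and $\mathcal A$ span $\mathcal P$. By (1) and (13), it converges uniformly to

$$(\omega,\pi)\mapsto\big(\omega,\ \pi-q(h^\omega)/\gamma\big),$$

to which (Z) applies. Using Lemma 4.2(b) and letting $\beta\downarrow0$, we conclude that (14) implies

$$c+S(h)+2(N-1)M\delta\ge0.$$

Under $(\mathrm U_{x_*})$ we have $T=2\delta$, and letting $\delta\downarrow(C_1/\pi_0)^{1/2}\|h\|_*$ gives (10a). Under $(\mathrm U^+_{x_*})$, every $\delta>0$ satisfies (14) for large $T$. Hence $c+S(h)\ge0$, which gives (10b). This completes the proof of Proposition 4.3. ∎

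### 4.5. Construction of the multipliers

Let $\Sigma$ be the set of measurable selections $\zeta=(\zeta_{\rm t},\zeta_0,\dots,\zeta_{N-2})$ of $\partial_z^C\Lambda(z_*,w,v)$. They satisfy $|\zeta|\le k_*$, and $\Sigma$ is convex and weakly compact in $L^1$. By measurable selection, $S(h)=\max_{\zeta\in\Sigma}\int\zeta\cdot\mathcal Zh$.

The last term in (10a) or (10b) can be written as

$$\max_{(\nu,\psi)\in\mathcal K}\Big(\nu h(b)+\int\psi h\Big),$$

with $\mathcal K\subset\mathbb R\times L^1$ convex and weakly compact. For (10b), $\mathcal K$ is a compact subset of $\mathbb R\times F_1$. For (10a), it consists of the pairs $(\nu,f|v|)$ with $|\nu|\le C$ and $f$ in the closed ball of radius $C$ of $L^{N/(N-1)}(|v|\,dt)$.

For a function that is affine and continuous in each of two variables, ranging over convex sets one of which is compact, infimum and supremum commute [14]. We thus obtain a single $(\zeta,\nu,\psi)\in\Sigma\times\mathcal K$ such that

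$$c+\int\zeta\cdot\mathcal Zh+\nu h(b)+\int\psi h\ge0\qquad\text{for all }(h,c)\in\mathcal C.\tag{15}$$

Write $\psi=Q\cdot v+\rho$ with $Q\in\mathcal P$, taking $Q=0$ in case (a) and $\rho=0$ in case (b). For $1\le i\le N-1$ define

$$p_i(t):=(-1)^{N-1-i}Q^{(N-1-i)}(t)-\sum_{j=0}^{i-1}\int_t^b\frac{(s-t)^{i-1-j}}{(i-1-j)!}\,\zeta_j(s)\,ds.$$

Then $\dot p_1=\zeta_0$, and $\dot p_i+p_{i-1}=\zeta_{i-1}$ for $i\ge2$. Let $p_0$ be the primitive of $\zeta_{\rm t}+\rho$ for which $E:=p_0+\sum_{i\ge1}p_i\cdot x_*^{(i)}$ satisfies $E(b)=-\nu$. Then $E$ is absolutely continuous, (A) holds in case (b), and

$$\dot E=\rho+\zeta_{\rm t}+\sum_{j=0}^{N-2}\zeta_j\cdot x_*^{(j+1)}+p_{N-1}\cdot v.\tag{16}$$

By Fubini's theorem, $\int\zeta\cdot\mathcal Zh+\int\psi h=\int\dot Eh$. After an integration by parts, (15) reads $c-\int E\dot h\ge0$. Since the weights in (5) are arbitrary, every tame $\alpha$ satisfies

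$$\Delta(t,\alpha(t))\ge(\alpha(t)-1)E(t)\quad\text{a.e.}\tag{17}$$

Suppose that the set $\{(t,u):u>0,\ \Delta(t,u)<(u-1)E(t)\}$ had a projection of positive measure. A measurable selection, truncated as in (4), would then contradict (17). This proves (W), and Theorem 3.1. ∎

## 5. Proof of Theorem 3.3

By Corollary 3.2, for a.e. $t$ the number $q:=\Lambda_*(t)-E(t)$ belongs to $\partial_rL(t,v(t),1)$. It satisfies $|L(t,v(t),1)-q|\le\|E\|_\infty$. Let $R$ be given by $(\mathrm G_{x_*})$ for $M=\|E\|_\infty+1$. Then $|v(t)|<R$ for a.e. $t$. ∎

## 6. Proofs of Theorem 3.4 and Proposition 3.5

### 6.1. Proof of Theorem 3.4

We construct Lagrangians for which all competitors of finite cost are reparameterizations.

Since $v$ is continuous and nowhere zero, there are $r_0,c_2>0$ such that $|w(s)-w(s')|\ge c_2|s-s'|$ whenever $|s-s'|\le3r_0$. Let $0<r\le r_0$ and $0<\delta\le\frac12$. Let $\ell$ be a bounded Borel function on $[a,b]\times[1-\delta,1+\delta]$ with $\ell(\cdot,1)=0$. For $z=(t,x_0,\dots,x_{N-2})$ set

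$$\Lambda(z,\eta,\xi):=\begin{cases}\ell(s,u)/u&\text{if }(\eta,\xi)=(w(s),v(s)/u),\ |s-t|\le r,\ |u-1|\le\delta,\\+\infty&\text{if there is no such }(s,u).\end{cases}$$

The pair $(s,u)$ is unique, and depends continuously on $(t,\eta,\xi)$ on the compact set where it exists. So $\Lambda$ is Borel and bounded below. For every $\xi$, the function $\Lambda(\cdot,w(t),\xi)$ is constant on $U(t,r)$. It follows that $(\mathrm H_{x_*})$ holds, that $\partial_z^C\Lambda(z_*,w,v)=\{0\}$, and that $\Delta(t,u)=\ell(t,u)$ for $|u-1|\le\delta$.

Let $y$ have finite cost. For a.e. $t$, and then for all $t$ by compactness, $y^{(N-1)}(t)=w(\sigma(t))$ for a unique $\sigma(t)$ with $|\sigma(t)-t|\le r$. The end-point conditions give $\sigma(a)=a$ and $\sigma(b)=b$. For $|t-t'|\le r$,

$$c_2|\sigma(t)-\sigma(t')|\le|y^{(N-1)}(t)-y^{(N-1)}(t')|,$$

so $\sigma$ is absolutely continuous. Since $y^{(N)}=v(\sigma)\dot\sigma$, finiteness of the cost gives $\dot\sigma>0$ and $|1/\dot\sigma-1|\le\delta$ a.e.

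Thus $y$ comes from a feasible pair $(u,0)$, with $\tau=\sigma^{-1}$. The function $h:=h_u$ satisfies $h(a)=h(b)=0$, $\|h\|_\infty\le r$ and $|\dot h|\le\delta$, and

$$I(y)-I(x_*)=\int\ell(s,1+\dot h(s))\,ds.$$

For $Q\in\mathcal A$ and $f:=\dot Q\cdot v$, the constraint $\Phi_Q(u,0)=0$ yields

$$\Big|\int fh^2\Big|\le C_2\int|h|^3,\tag{18}$$

with $C_2$ independent of $r$, $\delta$, $\ell$ and $y$.

(a) Choose $Q$ with $f\ge0$ and $f\ne0$. By continuity, $f\ge f_0>0$ on some interval $[s_0,s_0+\kappa(b-a)]\subset\,]a,b[$, with $0<\kappa\le\frac12$. Take $r=r_0$ and

$$\ell(s,u):=|u-1|-3(u-1)1_{[a,s_0]}(s).$$

Then $I(y)-I(x_*)=\int|\dot h|-3h_0$, where $h_0:=h(s_0)$.

Suppose that this is negative. Then $h_0>0$, and $\|h\|_\infty\le\frac12\int|\dot h|\le2h_0$. Since $|\dot h|\le\delta$, we have $h_0\le\delta(b-a)$. On the interval $[s_0,s_0+\kappa h_0/\delta]$ we therefore have both $f\ge f_0$ and $h\ge h_0/2$. Now (18) gives

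$$\frac{f_0\kappa}{4\delta}\,h_0^3\le8C_2(b-a)\,h_0^3,$$

which is impossible if $\delta$ is small enough. For such $\delta$, the arc $x_*$ is a global minimizer.

Condition (W) requires $|E+3|\le1$ a.e. on $[a,s_0]$ and $|E|\le1$ a.e. on $[s_0,b]$. No continuous $E$ satisfies both.

(b) Choose $Q$ such that $f\ge f_0>0$ on a nontrivial compact interval $J\subset\,]a,b[$, and let $J^c:=[a,b]\setminus J$. Take $\delta=\frac12$, and $r$ with $C_2r\le f_0/2$. By (18), and because $h(a)=h(b)=0$,

$$\int_Jh^2\le C_3\int_{J^c}h^2\le C_4\Big(\int_{J^c}|\dot h|\Big)^2,\tag{19}$$

with constants independent of $\ell$ and $y$.

Since $\mathcal P$ is finite dimensional, there is a smooth $\vartheta$, compactly supported in the interior of $J$, such that $\dot\vartheta$ does not coincide on $J$ with any $\widetilde Q\cdot v$, $\widetilde Q\in\mathcal P$. Take

$$\ell(s,u):=\vartheta(s)(u-1)+M|u-1|1_{J^c}(s).$$

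Then $I(y)-I(x_*)=-\int_J\dot\vartheta h+M\int_{J^c}|\dot h|$. By (19), this is nonnegative for all $y$ once $M$ is large.

Condition (W) forces $E=\vartheta$ on $J$. Condition (A), with $\partial^C_z\Lambda=\{0\}$, gives $p_{N-1}\in\mathcal P$ and $\dot E=p_{N-1}\cdot v$, as in (16). The two are incompatible. ∎

### 6.2. Proof of Proposition 3.5

(a) Let $\varphi\in L^2(0,1)$ be positive and essentially unbounded on every interval. For example, take $\varphi(t)=\sum_j2^{-j}|t-q_j|^{-1/4}$ with $(q_j)$ dense in $[0,1]$. Let $x_*$ be any arc with $v(t)=\varphi(t)(1,t,0,\dots,0)$. Let $K$ be the convex hull of $w([0,1])$, and put $Q(t):=(t,-1,0,\dots,0)$. We have

$$\frac{d}{ds}\,Q(t)\cdot w(s)=(t-s)\varphi(s).$$

Hence $w(t)$ is the unique maximizer of $\eta\mapsto Q(t)\cdot\eta$ on $w([0,1])$, and therefore on $K$.

Since $N\ge3$, the quantity

$$\int_0^1Q\cdot y^{(N-1)}=\big[Q\cdot y^{(N-2)}-\dot Q\cdot y^{(N-3)}\big]_0^1$$

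is determined by the end-point data of $y$. Consequently $x_*$ is the only arc with the prescribed data whose $(N-1)$-th derivative stays in $K$. If $\Theta$ is the indicator function of $K$, then $x_*$ is the only arc of finite cost.

The same is true for the real valued, lower semicontinuous function $\Theta$ equal to $0$ on $K$ and to $\operatorname{dist}(\cdot,K)^{-2}$ elsewhere. Indeed, $\rho:=\operatorname{dist}(y^{(N-1)},K)$ is absolutely continuous and $\rho(0)=0$. If $\rho\not\equiv0$, then

$$I(y)\ge\int_{\{\rho>0\}}\big(\dot\rho^2+\rho^{-2}\big)\ge2\int_{\{\rho>0\}}\frac{|\dot\rho|}{\rho}=+\infty.$$

In both cases, differentiating (W) at $u=1$ would give $E=-|v|^2$ a.e., and this function is not essentially bounded.

(b) Let $x_*$ be any arc with $w(t)=(t,t^2/2)$, and let

$$\Theta(\eta):=\eta_1^4+28\cdot1_{\{\eta_2<\eta_1^2/2\}}.$$

Consider an arc $y$ of finite cost with $\ddot y=w+\phi$ and $\|\phi\|_\infty\le1$. Then $\dot\phi\in L^2$, and the end-point conditions give $\phi(0)=\phi(1)=0$ and $\int\phi=\int t\phi=0$. Put

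$$\rho:=\tfrac12\ddot y_1^{\,2}-\ddot y_2=t\phi_1+\tfrac12\phi_1^2-\phi_2,\qquad B:=\{\rho>0\}.$$

We have $\rho(0)=0$ and $\|\dot\rho\|_{L^2}\le4\|\dot\phi\|_{L^2}$. Therefore

$$\tfrac12\|\phi_1\|_{L^2}^2=\int\rho\le|B|\int_B|\dot\rho|\le4|B|^{3/2}\|\dot\phi\|_{L^2}.$$

By Young's inequality,

$$4\|\phi_1\|_{L^2}\le12|B|^{3/4}\|\dot\phi\|_{L^2}^{1/2}\le\|\dot\phi\|_{L^2}^2+28|B|.$$

Since $\int v\cdot\dot\phi=-\int\phi_2=0$ and $\eta_1^4$ is convex, it follows that

$$I(y)-I(x_*)\ge\|\dot\phi\|_{L^2}^2+4\int t^3\phi_1+28|B|\ge0.$$

Thus $x_*$ is a local minimizer. Condition (W) forces $E(t)=t^4-1-t^2$, so $\dot E$ has degree three. Condition (A) would give $\dot E=p_2\cdot(1,t)$ with $p_2$ affine, which has degree at most two. ∎
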